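\documentclass[12pt,letterpaper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ld}{\lambda}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\Nb}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Lower Bound for Interior-Point Lagrangian Decomposition with
Data-Dependent Separable Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\noindent {\bf Abstract.} In this paper, we study how much interior-point
Lagrangian decomposition can gain from barriers tailored to the problem.
For fixed $\alpha>0$ and $L$ between the orders $\log N$ and
$N^{1/2-\alpha}$, we construct linear programs with $N$ scalar blocks,
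three coupling constraints, and costs and coefficients of $O(L)$ bits. The
blocks may be given any self-concordant barriers, with arbitrarily large
parameters, chosen with knowledge of the costs and the coupling matrix. For
some right-hand side, every trajectory in a fixed two-sided neighborhood of
the central path then needs $\Omega(\sqrt N L)$ arcs of bounded degree to
reduce the smoothing parameter by a factor $2^{\Theta(L)}$. The logarithmic
barrier attains this bound, while a nonseparable barrier needs $O(L)$ steps.
With two coupling constraints and nonnegative variables without upper bounds,
the situation is different: fixed weights allow $O(L^3)$ segments for every
right-hand side, as long as the reduced costs stay within $2^{\pm O(L)}$.

\section{Introduction}

Can a careful choice of barriers make the number of coordination steps in
Lagrangian decomposition independent of the number of subsystems? This paper
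gives a negative answer for methods that follow the central path closely,
already for scalar subsystems and three coupling constraints.

Necoara and Suykens \cite{NS}, extending \cite{KMMS,Zha}, attach a
self-concordant barrier to each of the $N$ blocks of a separable convex
problem and update the prices of the coupling constraints by Newton's method.
The theory of \cite{NN} then gives $O(\sqrt{N_\phi})$ steps per bit of
accuracy, where $N_\phi\ge N$ is the sum of the barrier parameters. On the
other hand, the prices live in a space of dimension $m$, the number of
coupling constraints, which may be much smaller than $N$. The universal
barrier \cite{NN} and the weighted method of Lee and Sidford \cite{LS} have
complexity governed by $m$. However, the former is not separable, and the
latter recomputes its weights from the current iterate. In applications such
as linear model predictive control, the costs and the coupling matrix are
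known in advance and only the right-hand side changes. One may therefore hope
to design good separable barriers once, offline.

Several lower bounds for path-following are known. Powell \cite{Pow} used a
polygon with many sides to slow down Karmarkar's method, and Todd and Ye
\cite{TY} proved bounds of order $N^{1/3}$ for a class of long-step methods.
Deza, Nematollahi and Terlaky \cite{DNT} bent the central path of the
Klee--Minty cube by means of redundant inequalities. With this technique,
Mut and Terlaky \cite{MT} showed that a variant of the predictor-corrector
method \cite{MTY} can need $N^{1/2-\epsilon}$ iterations to reduce the
barrier parameter by a constant factor. These results concern the unweighted
logarithmic barrier. Moreover, the influence of redundant inequalities can be
suppressed by giving large weights to the others. Allamigeon, Gaubert and
Vandame \cite{AGV}, building on \cite{ABGJ}, obtained an exponential lower
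bound for all self-concordant barriers. In their examples the number of bits
of accuracy is itself exponential, so the number of steps per bit is not
addressed.

In the present paper we count the pieces of a trajectory that stays near the
central path, as in \cite{ABGJ,AGV,ADLNV}. We borrow the many-sided polygon
from \cite{Pow}, and the idea of pushing the path with distant constraints
from \cite{DNT}. The difference is that our problem has no redundant dual
inequality and is fixed before the barriers are chosen. It contains many
polygonal arcs, and the constraints of each arc push the path along the
others. Whatever the barriers are, some arc is too light to resist.

The paper makes the following contributions:\\
(i) For $m=3$ we prove that $\Omega(\sqrt N L)$ arcs of bounded degree are
needed for $\Theta(L)$ bits of progress, for all separable self-concordant
barriers that do not depend on the right-hand side. Here $L$ ranges between
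the orders $\log N$ and $N^{1/2-\alpha}$, and the barrier parameters are
unrestricted. The bound is attained up to a constant factor
(Theorem \ref{th_main}).\\
(ii) We prove the same bound, for $L$ up to order $\sqrt N$, when each block
has a logarithmic barrier with its own monotone schedule of smoothing
parameters, fixed before the right-hand side (Theorem \ref{th_sched}).\\
(iii) For $m=2$ and blocks equal to $\rset_+$, we show that fixed weights
allow $O(\Lambda^2)$ segments per bit for every right-hand side, while the
reduced costs stay within $2^{\pm\Lambda}$ (Theorem \ref{th_two}). Thus
offline design can remove the dependence on $N$, and for such blocks three
is the first number of constraints for which it cannot.

Note that (i) and (ii) sharpen the exponent of \cite{MT} even for the
unweighted barrier. To our knowledge, they are the first bounds of this order
for data-dependent barriers. They apply to trajectories in a two-sided
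neighborhood of the central path. They do not cover one-sided wide
neighborhoods, or long-step methods whose inner iterates leave the
neighborhood.

Section \ref{s_pf} defines the problem and the trajectories. Section
\ref{s_osc} describes the hard instance and gives conditions under which its
prices oscillate. These conditions are verified in Section \ref{s_lb}.
Section \ref{s_two} treats two coupling constraints.

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and
$\mathbf 1$ for the vector of ones. A prime denotes the derivative of a
function of one variable. We set $1/0=\infty$. Numbered statements of
\cite{NS} refer to its arXiv version.

\section{Problem Formulation}
\label{s_pf}

We consider the separable linear program
\begin{align}
\label{lp}
f^*=\min\Big\{\sum_{i=1}^N c_ix_i:\ \sum_{i=1}^N B_ix_i=b,\ \
x_i\in X_i\ \forall i\Big\},
\end{align}
where $B=[B_1\cdots B_N]\in\rset^{m\times N}$ has full row rank and there is
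a strictly feasible point. Either all $X_i$ equal $[0,1]$, which is a special
case of the setting of \cite{NS}, or all $X_i$ equal $\rset_+$. In the second
case we also require the dual problem to be strictly feasible. Sections
\ref{s_osc} and \ref{s_lb} are valid in both cases.

A convex ${\cal C}^3$ function $\phi_i$ on the interior of $X_i$ is an
$N_i$-\textit{self-concordant barrier} if it tends to infinity at the finite
endpoints and satisfies $|\phi_i'''|\le2(\phi_i'')^{3/2}$ and
$(\phi_i')^2\le N_i\phi_i''$. We put $N_\phi=\sum_iN_i$. We use two standard
properties \cite[Chapter 2]{NN}. The open interval with center $x$ and radius
$\phi_i''(x)^{-1/2}$ lies in $X_i$, and $\phi_i'(x)(y-x)\le N_i$ for all
$y\in X_i$. In particular,
\begin{align}
\label{sc}
\phi_i''(x)\ge 1/x^2,\qquad -x\phi_i'(x)\le N_i.
\end{align}
The \textit{logarithmic barrier} is $-\ln (x(1-x))$ on $[0,1]$ and $-\ln x$
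on $\rset_+$.

Given prices $\ld\in\rset^m$, block $i$ sees the reduced cost
$s_i=c_i+\langle B_i,\ld\rangle$. We consider two ways of defining its
\textit{response} $\chi_i(t,s_i)$ at smoothing level $t>0$:\\
(S1) $\chi_i(t,s)$ minimizes $sx+t\phi_i(x)$, where the $\phi_i$ are
arbitrary self-concordant barriers. This is the scheme of \cite{NS}.\\
(S2) $\chi_i(t,s)$ minimizes $sx+t_i(t)\phi_i(x)$, where the $\phi_i$ are
logarithmic and the \textit{schedules} $t_i(\cdot)$ are positive
nondecreasing functions with $\sum_it_i(t)=Nt$.\\
We abbreviate $x_i(t,\ld)=\chi_i(t,s_i)$. The \textit{central path} consists
of the prices $\ld(t)$ for which $x(t):=x(t,\ld(t))$ satisfies $Bx(t)=b$.

Let $1/\beta_i$ be the minimizer of $\phi_i$ if $X_i=[0,1]$, and let
$\beta_i=0$ if $X_i=\rset_+$.

\begin{lemma}
\label{l_resp}
For $u>0$ the equation $-\phi_i'(x)=u$ has a unique solution $\psi_i(u)$. It
is decreasing in $u$ and satisfies
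\[ 1/(u+\beta_i)\le\psi_i(u)\le N_i/u. \]
For the logarithmic barrier, $\beta_i\le2$ and $\psi_i(u)\le1/u$. If
$s\le0$, then $\chi_i(t,s)$ is either undefined or at least $1/\beta_i$.
\end{lemma}
\proof If $X_i=\rset_+$, then $\phi_i'(x)(y-x)\le N_i$ for all $y\geq0$.
Hence $-N_i/x\le\phi_i'(x)\le0$, and $\phi_i'$ vanishes at infinity. In both
cases, integrating $\phi_i''\ge1/x^2$ from $x$ to $1/\beta_i$ gives
$-\phi_i'(x)\ge1/x-\beta_i$ for $x<1/\beta_i$. The claims follow from this
inequality, from \eqref{sc} and from the strict monotonicity of $\phi_i'$.
For the logarithmic barrier, $-\phi_i'(x)\le1/x$. \qed

For $s>0$ we have $\chi_i(t,s)=\psi_i(s/t)$ in (S1) and
$\chi_i(t,s)=\psi_i(s/t_i(t))$ in (S2). In both schemes, $\chi_i$ is
nondecreasing in $t$ and decreasing in $s>0$.

\begin{definition}
\label{d_path}
Let $\kappa\ge1$. The neighborhood $\Nb(\kappa)$ is the set of pairs
$(t,\ld)$ for which all responses are defined and there is a vector $x$,
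called a \textit{witness}, with
\[ Bx=b,\qquad x_i(t,\ld)/\kappa\le x_i\le\kappa\, x_i(t,\ld)
\quad\forall i. \]
A $\kappa$-\textit{path} from $t^0$ to $t^f<t^0$ is a continuous curve
$\sigma\mapsto(t(\sigma),\ld(\sigma))$ in $\Nb(\kappa)$, $0\le\sigma\le1$,
with $t(0)=t^0$ and $t(1)=t^f$, whose price component consists of finitely
many rational arcs. An arc has degree $g\ge1$ if $\ld(\sigma)$ is a vector of
polynomials divided by one nonvanishing polynomial, all of degree at most
$g$. The \textit{degree} of the path is the sum of the degrees of its arcs.
\end{definition}

A Newton step is an arc of degree one, and a polynomial predictor of order
$g$ is an arc of degree $g$. The definition puts no restriction on how the
arcs are computed. For $X_i=\rset_+$ and the logarithmic barrier,
$\Nb(\kappa)$ is the projection of the usual primal-dual neighborhood
$1/\kappa\le x_is_i/t\le\kappa$.

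In scheme (S1), the smoothed dual function $d(t,\cdot)$ of \cite{NS} has
gradient $\nabla d=b-Bx(t,\ld)$ and Hessian $\nabla^2d=B\Phi^{-1}B^T/t$, where
$\Phi=\text{diag}(\phi_i''(x_i(t,\ld)))$. Its Newton decrement is
$\delta(t,\ld)=(\nabla d^T(\nabla^2d)^{-1}\nabla d/t)^{1/2}$.

\begin{lemma}
\label{l_upper}
Consider scheme (S1).\\
(i) If $\delta(t,\ld)\le1-1/\kappa$, then $(t,\ld)\in\Nb(\kappa)$.\\
(ii) Let $V>0$ satisfy $|tx_i'(t)|\le Vx_i(t)$ for all $i$ and all
$t\in[t^f,t^0]$. Then there is a $2$-path from $t^0$ to $t^f$ made of
$\lceil V\log_2(t^0/t^f)\rceil$ segments. One can always take
$V=\sqrt{N_\phi}$.
\end{lemma}
\proof (i) The vector $h=t^{-1}\Phi^{-1}B^T(\nabla^2d)^{-1}\nabla d$
satisfies $B(x(t,\ld)+h)=b$ and $h^T\Phi h=\delta^2$. By \eqref{sc},
$|h_i|\le\delta x_i(t,\ld)$. Hence $x(t,\ld)+h$ is a witness.

(ii) Choose points on the central path such that consecutive values of $t$
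differ by a factor at most $2^{1/V}$, and join them by segments. Along a
segment, $s_i/t$ is a ratio of affine functions and is therefore monotone.
So each response stays between its values at the two endpoints, and these
differ by a factor at most $2$. The vector $x(t)$ at either endpoint is thus
a witness for the whole segment.

For the last claim, write $\nabla\phi=(\phi_i'(x_i(t)))_i$. Differentiate
$c+B^T\ld(t)+t\nabla\phi=0$ and multiply by $x'$, which satisfies $Bx'=0$.
This gives
$t\,x'^T\Phi x'=-\langle\nabla\phi,x'\rangle\le(N_\phi\,x'^T\Phi x')^{1/2}$,
and \eqref{sc} completes the proof. \qed

By part (i), every trajectory along which $\delta\le1/2$ lies in $\Nb(2)$.
This includes short-step methods that keep $\delta\le2-\sqrt3$ while $t$ is
reduced, since along the next Newton step the decrement is at most
$\delta+\delta^2/(1-\delta)^2<1/2$.

\begin{remark}
The proof of Lemma 4.1(ii) in \cite{NS} bounds the rate of change of
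$\nabla d$ by a maximum over the blocks. In Section 5.3 of that paper this
leads to a short-step factor $\tau<1$ that does not depend on $N$. Such a
factor does not exist. Take $c=0$, $B=\mathbf 1^T$, $b=N/4$ and the
logarithmic barrier $\phi$ on $[0,1]$. Then
$\delta(\tau t,\ld(t))=\sqrt{N\phi''(x)}\,|x-1/4|$, where the common response
$x\ne1/4$ depends only on $\tau$. We therefore take $\sqrt{N_\phi}$ steps per
bit as the bound to be improved. This example is only an obstacle to methods
without prediction, because its central path is a straight line.
\end{remark}

\section{Sufficient Conditions for Oscillation of the Prices}
\label{s_osc}

In this section we define the hard instance and show that, under two
inequalities on the responses, every $\kappa$-path crosses a fixed quadric
many times. Let $k,r\ge1$ and $L\ge2$ be integers, and define
\begin{align*}
P&=\{-2r,\dots,2r\},& Q&=\{2^a(k+i):\ 0\le a<L,\ 0\le i<k\},\\
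J&=\{j\in P: r\le|j|<2r\},&
Z&=\{2^a(k+i+\tfrac12):\ 0\le a<L,\ 0\le i<k\},
\end{align*}
where $a$ and $i$ are integers. Put $M=kL$, $\bar q=2^Lk\ge4$ and
$H=\bar q^{\,2}$. The sets $Q$ and $Z$ have $M$ elements each, they lie in
$[k,\bar q)$, and they interlace. Moreover,
\begin{align}
\label{gap}
|q-\zeta|\ge\zeta/(4k)\qquad\forall q\in Q,\ \zeta\in Z.
\end{align}
There are $N=(4r+1)M$ blocks, indexed by the pairs $(p,q)\in P\times Q$, with
\begin{align}
\label{data}
c_{pq}=q^2,\qquad B_{pq}=(1,\ p,\ Hp^2-2q)^T.
\end{align}
Clearly $B$ has rank three, and $\ld=0$ is strictly dual feasible. The
right-hand side will be
\[ b=\theta\,(1,\ j,\ Hj^2)^T,\qquad j\in J,\quad 0<\theta<1. \]
The coupling constraints are then equivalent to
\begin{align}
\label{feas}
\sum x_{pq}=\theta,\qquad \sum(p-j)x_{pq}=0,\qquad
H\sum(p-j)^2x_{pq}=2\sum q\,x_{pq}.
\end{align}
In the price space we use the linear coordinates
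\[ y=\ld_1+j\ld_2+Hj^2\ld_3,\qquad v=\ld_2+2Hj\ld_3,\qquad z=\ld_3, \]
in which $\langle b,\ld\rangle=\theta y$ and
\begin{align}
\label{slack}
s_{jq}=y-z^2+(q-z)^2,\qquad s_{pq}=s_{jq}+v(p-j)+Hz(p-j)^2.
\end{align}
The inequalities $s_{jq}\ge0$ describe a polygon circumscribed about the
parabola $y=z^2$. Its sides touch the parabola at $z\in Q$, and its vertices
have $z\in Z$. The quadric
\[ \Gamma(\ld):=y-z^2+z^2/(32k^2)=0 \]
cuts off these vertices.

\begin{lemma}
\label{l_feas}
The problem has a strictly feasible point with all entries at least
$\theta/(HN^4)$, and $f^*=\theta k^2$. Every $x\ge0$ with $Bx=b$ satisfies
$\sum_qx_{jq}\ge\theta/2$.
\end{lemma}
\proof Let $\pi$ be the probability distribution on $P\setminus\{j\}$ that
has mean $j$ and is constant on each side of $j$. It is proportional to
$1/\sum|p-j|$, where the sum runs over the relevant side. Hence
$\pi_p\ge1/(32r^2)$. Its variance $\omega$ lies in $[1,16r^2]$. For a
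distribution $\rho$ on $Q$ with mean $\hat q$, put
$\epsilon=2\hat q/(H\omega)\le1/2$ and
\[ x_{jq}=\theta(1-\epsilon)\rho_q,\qquad
x_{pq}=\theta\epsilon\pi_p\rho_q\quad(p\ne j). \]
This vector satisfies \eqref{feas}. If $\rho$ is uniform, its entries are at
least $\theta/(256r^4HM)\ge\theta/(HN^4)$. If $\rho$ is concentrated at $k$,
its cost is $\theta k^2$, which is optimal because $c_{pq}\ge k^2$. Finally,
\eqref{feas} gives $\sum_{p\ne j}\sum_qx_{pq}\le2\bar q\theta/H\le\theta/2$.
\qed

For the rest of this section we fix $j$, $\theta$, $\kappa$ and one of the
schemes (S1), (S2), subject to the following condition.

\begin{assumption}
\label{ass}
We have $\kappa\theta<\min\{1,1/\beta_i\}$ for every block $i$.
\end{assumption}

\begin{lemma}
\label{l_basic}
Let $(t,\ld)\in\Nb(\kappa)$ have witness $x$. Then all reduced costs are
positive. If $z\in Q$, then $\Gamma(\ld)>0$. If $\langle x,s\rangle\le2f^*$,
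then $z<k$.
\end{lemma}
\proof By \eqref{feas}, every response is at most $\kappa\theta$. Lemma
\ref{l_resp} then gives $s>0$. If $z=q\in Q$, then $\Gamma(\ld)>s_{jq}>0$.
Finally, $s_{jk}>0$ means $y>2kz-k^2$, so
\[ \langle x,s\rangle=\langle c,x\rangle+\theta y\ge\theta(k^2+y)>2\theta kz.
\]
Since $f^*=\theta k^2$, the last claim follows. \qed

Let $F_j=\{p\in P:pj\le0\}$. Note that $|p-j|\ge r$ for $p\in F_j$, and that
$F_j\cup F_{-j}=P$.

\begin{definition}
A point $\zeta\in Z$ is a \textit{checkpoint at time} $T>0$ if
\begin{align}
\label{c1}
\sum_{q\in Q}\max\{1,q/\zeta\}\,\chi_{jq}\big(T,(q-\zeta)^2/2\big)
&<\frac{\theta}{2\kappa},\\
\label{c2}
\sum_{p\in F_j}\sum_{q\in Q}\chi_{pq}\big(T,32r^2H\zeta\big)
&>\frac{16\kappa\theta\zeta}{r^2H}.
\end{align}
\end{definition}

Condition \eqref{c1} says that the blocks of polygon $j$ are light near
$\zeta$. Condition \eqref{c2} says that the distant blocks are heavy.

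\begin{lemma}
\label{l_check}
Let $\zeta$ be a checkpoint at time $T$, and let $(t,\ld)\in\Nb(\kappa)$.\\
(i) If $t\le T$ and $z=\zeta$, then $\Gamma(\ld)<0$.\\
(ii) If $t=T$, then $z>\zeta$.
\end{lemma}
\proof Let $x$ be a witness. Whenever $t\le T$, there is $q'\in Q$ with
\begin{align}
\label{small}
s_{jq'}<(q'-\zeta)^2/2.
\end{align}
Indeed, otherwise \eqref{c1} and the monotonicity of the responses would give
$\sum_qx_{jq}<\theta/2$, contrary to Lemma \ref{l_feas}.

(i) If $z=\zeta$ and $\Gamma(\ld)\ge0$, then \eqref{slack} and \eqref{gap}
give
\[ s_{jq}\ge(q-\zeta)^2-\zeta^2/(32k^2)\ge(q-\zeta)^2/2\qquad\forall q\in Q.
\]
This contradicts \eqref{small}.

(ii) Suppose that $z\le\zeta$. We estimate $S:=H\sum(p-j)^2x_{pq}$ from both
sides. For $q\ge3\zeta$ we have
\[ s_{jq}=s_{jk}+(q-k)(q+k-2z)\ge(q-\zeta)(q-2\zeta)\ge(q-\zeta)^2/2. \]
Hence \eqref{c1} yields $\sum_{q\ge3\zeta}q\,x_{jq}\le\zeta\theta/2$, and so
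$\sum_qq\,x_{jq}\le7\zeta\theta/2$. By \eqref{feas},
\[ S=2\sum q\,x_{pq}\le7\zeta\theta+2\bar q\sum_{p\ne j}\sum_q x_{pq}
\le7\zeta\theta+2\bar qS/H\le7\zeta\theta+S/2. \]
Thus $S\le14\zeta\theta$.

Next, \eqref{small} gives $s_{jq'}<H/2$. The indices $j\pm1$ belong to $P$,
and $s_{j\pm1,q'}=s_{jq'}\pm v+Hz$ is positive. Therefore $|v|<H(z+1/2)$,
which implies $z>-1/2$ and $|v|\le2H\zeta$. For every $q\in Q$ it follows
that
\[ s_{jq}\le s_{jq'}+(q-z)^2\le H/2+(\bar q+1/2)^2\le2H. \]
Since $|p-j|\le4r$, we obtain from \eqref{slack} that
\[ s_{pq}\le2H+8rH\zeta+16r^2H\zeta\le32r^2H\zeta\qquad\forall p,q. \]
Now \eqref{c2} gives
\[ S\ge\frac{Hr^2}{\kappa}\sum_{p\in F_j}\sum_q\chi_{pq}(T,32r^2H\zeta)
>16\zeta\theta, \]
a contradiction. \qed

The preceding lemmas combine into the following criterion.

\begin{theorem}
\label{th_crit}
Let Assumption \ref{ass} hold. Suppose that $G$ distinct points $\zeta\in Z$
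are checkpoints at times $T_\zeta\in[t^f,t^0]$. Suppose also that
$\langle x,s\rangle\le2f^*$ for every witness $x$ of every pair
$(t^f,\ld)\in\Nb(\kappa)$. Then every $\kappa$-path from $t^0$ to $t^f$ has
degree at least $G/2$.
\end{theorem}
\proof For each of these $\zeta$, consider the last parameter value at which
$t(\sigma)=T_\zeta$. At this value $z>\zeta$ by Lemma \ref{l_check}(ii), and
from then on $t(\sigma)\le T_\zeta$. At $\sigma=1$ we have $z<k<\zeta$ by
Lemma \ref{l_basic}. Hence there is $\sigma_\zeta$ at which $z=\zeta$ and
$t\le T_\zeta$. By Lemma \ref{l_check}(i), $\Gamma<0$ at $\sigma_\zeta$.

Between any two of the values $\sigma_\zeta$, the coordinate $z$ takes a
value in $Q$, and there $\Gamma>0$ by Lemma \ref{l_basic}. On an arc of
degree $g$, the function $\Gamma$ has the sign of a polynomial of degree at
most $2g$, so it changes sign at most $2g$ times. Such an arc therefore
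contains at most $g+1\le2g$ of the values $\sigma_\zeta$. \qed

\section{Lower Bounds for Separable Barriers}
\label{s_lb}

We now show that, for any barriers or schedules, some right-hand side has
many checkpoints. Given integers $n,k,L$ with
$2\le L\le k\le2^{-18}\sqrt n$, we use the data \eqref{data} with
$r=\lfloor(n/M-1)/4\rfloor$. Then
\begin{align}
\label{size}
n/2\le N\le n,\qquad rM\ge N/5\geq n/10,
\end{align}
and the entries of $c$ and $B$ are integers of absolute value at most
$4^Ln^2$. We call this instance ${\cal I}(n,k,L)$.

For $\zeta\in Z$ and $q\in Q$ put $\mu(\zeta,q)=16k^2(q/\zeta-1)^2$. By
\eqref{gap} we have $\mu\ge1$. Note also that
$(q-\zeta)^2/2=\zeta^2\mu/(32k^2)$. The next lemma will bound the average of
the left side of \eqref{c1}.

\begin{lemma}
\label{l_grid}
For every $q\in Q$ and every nonincreasing function $g\ge0$ on $[1,\infty)$,
\[ \sum_{\zeta\in Z}\max\{1,q/\zeta\}\,g(\mu(\zeta,q))\le
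20\sum_{\nu\ge0}2^\nu g(4^\nu)+kL\,g(4k^2). \]
\end{lemma}
\proof The points $\zeta>2q$ have $\mu\ge4k^2$, and they account for the last
term. Among the other points, consider those with $4^\nu\le\mu<4^{\nu+1}$.

Those in $[q/2,2q]$ satisfy $|q-\zeta|<2^\nu q/k$. By \eqref{gap} and
interlacing, they are at least $q/(4k)$ apart. So there are at most
$9\cdot2^\nu$ of them, and each has coefficient at most $2$.

Those with $\zeta<q/2$ have coefficient
$q/\zeta\le2(q/\zeta-1)<2^\nu/k$. The ratio of any two of them is less than
$2$, so there are at most $k$ of them.

The coefficients for a given $\nu$ thus sum to at most $19\cdot2^\nu$. \qed

\subsection{Arbitrary Self-Concordant Barriers}

In scheme (S1), let
\[ \Psi(u)=\sum_i\psi_i(u),\qquad W(u)=u\Psi(u). \]
For the barriers $-w_i\ln x$, the function $W$ is the constant $\sum_iw_i$.
In general it can oscillate over an arbitrarily large range. A barrier can
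then be heavy at the scale used in \eqref{c1} and light at the scale used in
\eqref{c2}. We avoid this by choosing the scale of $b$.

\begin{lemma}
\label{l_scale}
Let $0<\alpha\le1/4$, and let $L\ge3$ and $D\ge0$ be integers. There are
arbitrarily large numbers $u_0$, each with a number $A\in(0,4N_\phi]$, such
that:\\
(i) $W(\mu u_0)\le A\mu^\alpha$ for all $\mu\ge1$;\\
(ii) $W(u)\le2^LA$ for all $u\ge u_0$;\\
(iii) $W(2^{D-a}u_0)\ge A/4$ for at least $\alpha L/10$ integers
$a\in[0,L-1]$.
\end{lemma}
\proof For integers $\nu$ let $g_\nu=\log_2W(2^\nu)$. Since $\Psi$ is
decreasing, $g_{\nu+1}\le g_\nu+1$. By Lemma \ref{l_resp},
$g_\nu\le\log_2N_\phi$ for all $\nu$, and $g_\nu\ge\log_2(N/2)$ for large
$\nu$. Put $\ell=\lfloor L/3\rfloor\ge L/5$ and define
\[ h_\nu=\max_{e=0,1,2,\dots}(g_{\nu+e}-\alpha e),\qquad
m_\nu=\min\{h_\nu,\dots,h_{\nu+\ell-1}\},\qquad
C=\frac\alpha2+\limsup_{\nu\to\infty}m_\nu. \]
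The maximum is attained and $C$ is finite. Choose $\nu_*$, as large as we
wish, such that $m_\nu\le C$ for all $\nu\ge\nu_*$. Then choose
$\nu_1\ge\nu_*+D+L$ with $m_{\nu_1}\ge C-\alpha$. Since
$m_{\nu-\ell+1}\ge g_\nu-\alpha(\ell-1)$, we have
\begin{align}
\label{peak}
g_\nu\le C+\alpha(\ell-1)\qquad\forall\nu\ge\nu_*+\ell-1.
\end{align}

Let $\nu\in I:=[\nu_1,\nu_1+\ell-1]$, and let $e$ attain the maximum in
$h_\nu$. Then $g_{\nu+e}\ge C-\alpha+\alpha e$, so \eqref{peak} gives
$e\le\ell$. The sequence $g$ rises by at most one per step. Hence
$g_{\nu'}\ge C-\alpha$ for all integers $\nu'\in[\nu+e-\alpha e,\nu+e]$. The
number of these integers is $\lfloor\alpha e\rfloor+1\ge\alpha(e+1)/2$.

Apply this observation to $\nu=\nu_1$, then to $\nu+e+1$, and so on until we
leave $I$. The resulting intervals $[\nu,\nu+e]$ are disjoint, cover the
integers of $I$, and lie in $I':=[\nu_1,\nu_1+2\ell-1]$. Therefore $I'$
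contains at least $\alpha\ell/2\ge\alpha L/10$ integers $\nu'$ with
$g_{\nu'}\ge C-1$.

Among the $\ell$ consecutive integers starting at $\nu_1+2\ell-1-D$, one
satisfies $h_{\nu_0}\le C$, because $m_\nu\le C$ at the first of them. Since
$3\ell\le L$, the interval $[\nu_0+D-L+1,\nu_0+D]$ contains $I'$. Set
$u_0=2^{\nu_0}$ and $A=2^{C+1}$. Then (iii) holds, and it implies
$A\le4N_\phi$. Finally, $W(u)\le2W(2^\nu)$ for $u\in[2^\nu,2^{\nu+1}]$. Thus
(i) follows from $h_{\nu_0}\le C$, and (ii) follows from \eqref{peak}. \qed

We can now prove the main result of the paper.

\begin{theorem}
\label{th_main}
Let $\kappa\ge1$, $0<\alpha\le1/4$ and $n\ge2$, and suppose that
\[ k=\lfloor2^{-18}\sqrt{\alpha n}/\kappa\rfloor,\qquad
\log_2n\le L\le k^{1-2\alpha}. \]
For every choice of self-concordant barriers $\phi_1,\dots,\phi_N$ for the
instance ${\cal I}(n,k,L)$, there are a strictly feasible right-hand side $b$
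and numbers $t^0,t^f$ with $t^0/t^f=8^LN^2\le2^{5L}$ such that every
$\kappa$-path from $t^0$ to $t^f$ has degree at least $\alpha kL/80$.

For fixed $\alpha$ and $\kappa$, this bound is
$\Omega\big(\sqrt N\log(t^0/t^f)\big)$.
\end{theorem}
\proof Apply Lemma \ref{l_scale} with $D=\lceil\log_2(2^{10}r^2Hk)\rceil$,
and set
\[ \theta=\frac{A}{2^{20}\kappa k^2u_0},\qquad
T_\zeta=\frac{\zeta^2}{32k^2u_0},\qquad t^0=\frac{4^L}{u_0},\qquad
t^f=\frac{1}{2^LN^2u_0}. \]
Since $A\le4N_\phi$, we can take $u_0$ so large that Assumption \ref{ass}
holds. All $T_\zeta$ lie in $[t^f,t^0]$. We count the pairs
$(j,\zeta)\in J\times Z$ that satisfy \eqref{c1} and \eqref{c2} with
$T=T_\zeta$.

The left side of \eqref{c1} equals
$\sum_q\max\{1,q/\zeta\}\psi_{jq}(\mu(\zeta,q)u_0)$. Apply Lemma
\ref{l_grid} to each block and then use Lemma \ref{l_scale}(i). The sum of
these left sides over all pairs is at most
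\[ 20\sum_{\nu\ge0}2^\nu\Psi(4^\nu u_0)+kL\,\Psi(4k^2u_0)\le
\frac A{u_0}\Big(\frac{20}{1-2^{2\alpha-1}}+Lk^{2\alpha-1}\Big)
\le\frac{70A}{u_0}. \]
By \eqref{size}, the number of pairs that violate \eqref{c1} is therefore at
most
\[ \frac{140\kappa A}{\theta u_0}=140\cdot2^{20}\kappa^2k^2\le
140\cdot2^{-16}\alpha n\le\frac{\alpha rM}{20}. \]

In \eqref{c2} the functions $\psi_{pq}$ are evaluated at
$U_\zeta=2^{10}r^2Hk^2u_0/\zeta$. Let $a$ be one of the integers in Lemma
\ref{l_scale}(iii), and let $\zeta$ be one of the $k$ points of $Z$ in
$[2^ak,2^{a+1}k)$. Then $U_\zeta\le2^{D-a}u_0\le4U_\zeta$, so
$\Psi(U_\zeta)\ge A/(16U_\zeta)$. At least half of $\Psi(U_\zeta)$ comes from
the blocks with $p\le0$, or at least half from those with $p\ge0$. Hence, for
at least $r$ values of $j$, the left side of \eqref{c2} is at least
\[ \frac{A}{32U_\zeta}=\frac{32\kappa\theta\zeta}{r^2H}. \]
Thus at least $\alpha rM/10$ pairs satisfy \eqref{c2}, and at least
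$\alpha rM/20$ pairs satisfy both conditions. Since $|J|=2r$, some $j$ has at
least $\alpha M/40$ checkpoints. We fix this $j$, which determines $b$.

It remains to check the condition at $t^f$. Let $x$ be a witness for
$(t,\ld)\in\Nb(\kappa)$, and put $u_i=s_i/t>0$. The blocks with $u_i<u_0$
contribute at most $\theta u_0$ to $\sum_ix_iu_i$. By Lemma
\ref{l_scale}(ii), each other block contributes at most
$\kappa W(u_i)\le2^L\kappa A$. Since
$\kappa A=2^{20}\kappa^2k^2\theta u_0\le N\theta u_0$, we obtain
\begin{align}
\label{gapbound}
\langle x,s\rangle\le2^{L+1}N^2\theta u_0t.
\end{align}
At $t=t^f$ the right side is $2\theta\le2f^*$. Theorem \ref{th_crit} now
gives the result. \qed

\begin{remark}
(i) The bound is sharp. The logarithmic barrier has $N_\phi\le2N$, so Lemma
\ref{l_upper} gives a $2$-path with $O(\sqrt NL)$ segments for every $b$.\\
(ii) The right-hand side may be very small, depending on the barriers, but
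the relative accuracies involved do not depend on them. By \eqref{gapbound},
the duality gap at $t^0$ is at most $2^{5L+1}f^*$. Also
$f^*\le N_\phi/u_0$, so the stopping rule $tN_\phi\le\epsilon$ of \cite{NS}
with $\epsilon=8^{-L}f^*$ requires $t\le t^f$.\\
(iii) The factor $\sqrt N$ is caused by separability. For $X_i=[0,1]$,
problem \eqref{lp} can be written with the single block
$\{(\langle c,x\rangle,Bx):x\in[0,1]^N\}\subset\rset^4$. The universal
barrier of this set depends only on $c$ and $B$ and has parameter $O(1)$
\cite[Section 2.5]{NN}. With it, the short-step method reduces $t$ by a
factor $2^{5L}$ in $O(L)$ steps.\\
(iv) No dual inequality $s_{pq}\ge0$ is redundant. Formula \eqref{slack} is
valid for any $j\in P$. At the point $z=q$, $y=q^2$, $v=0$, it shows that
$s_{jq}$ is the only reduced cost that is not positive.
\end{remark}

\subsection{Individual Smoothing Parameters}

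One might instead let the weight of a block vary with time, so that each block
is heavy when it is needed. The next theorem shows that schedules fixed in
advance do not help. The reason is that the scale of $b$ determines when each
block is needed.

\begin{theorem}
\label{th_sched}
Let $\kappa\ge1$, $k=\lfloor2^{-18}\sqrt n/\kappa\rfloor$ and $2\le L\le k$.
For every choice of schedules (S2) for the instance ${\cal I}(n,k,L)$, there
are a strictly feasible right-hand side $b$ and numbers $t^0,t^f$ with
$t^0/t^f=2^{12}\kappa^24^L$ such that every $\kappa$-path from $t^0$ to $t^f$
has degree at least $kL/8$.
\end{theorem}
\proof For $0<\theta\le\theta_1:=2^{-8}/\kappa$, Assumption \ref{ass} holds.
Set
\[ T_\zeta=\frac{2^{12}\kappa\theta\zeta^2}{N},\qquad
t^0=\frac{2^{12}\kappa\theta H}{N},\qquad t^f=\frac{\theta k^2}{\kappa N}. \]
All $T_\zeta$ lie in $[t^f,t^0]$. By Lemma \ref{l_resp}, for $s>0$,
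\[ \frac{t_i(t)}{s+2t_i(t)}\le\chi_i(t,s)\le\frac{t_i(t)}{s}. \]
In particular, every witness satisfies $\langle x,s\rangle\le\kappa Nt$,
which equals $f^*$ at $t=t^f$.

For $s=32r^2H\zeta$ we have $2t_i(T_\zeta)\le2NT_\zeta\le s$. One of the two
groups of blocks $p\le0$ and $p\ge0$ carries at least half of
$\sum_it_i(T_\zeta)=NT_\zeta$. So for every $\zeta$ there are at least $r$
values of $j$ for which the left side of \eqref{c2} is at least
$NT_\zeta/(4s)=32\kappa\theta\zeta/(r^2H)$. Hence at least $rM$ pairs
$(j,\zeta)$ satisfy \eqref{c2}.

The left side of \eqref{c1} is at most
$2^{17}\kappa\theta k^2Y_{j\zeta}/N$, where
\[ Y_{j\zeta}=\sum_q\frac{\max\{1,q/\zeta\}}{\mu(\zeta,q)}\cdot
\frac{t_{jq}(T_\zeta)}{T_\zeta}. \]
Since $N\ge2^{35}\kappa^2k^2$, condition \eqref{c1} holds whenever
$Y_{j\zeta}<2^{17}$. Let $\log_2\theta$ be uniformly distributed on the
interval of length $2L$ that ends at $\log_2\theta_1$. Each $\log_2T_\zeta$
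is then uniform on an interval of length $2L$, and all these intervals lie in
one interval $I$ of length $4L$. Lemma \ref{l_grid} with $g(\mu)=1/\mu$ gives
$\sum_\zeta\max\{1,q/\zeta\}/\mu(\zeta,q)\le41$ for each $q$. Therefore
\[ \mathbb E\sum_{j,\zeta}Y_{j\zeta}\le\frac{41}{2L}\int_I
\sum_i\frac{t_i(2^\tau)}{2^\tau}\,d\tau=82N. \]
Fix $\theta$ for which the sum is at most $82N$. Then at most
$82N/2^{17}\le rM/2$ pairs violate \eqref{c1}. So some $j$ has at least $M/4$
checkpoints, and Theorem \ref{th_crit} applies. \qed

For fixed $\kappa$, the case $L=2$ shows that reducing $t$ by a constant
factor can require $\Omega(\sqrt N)$ segments. The case $L=k$ gives
$\Omega(N)$ segments, with costs and coefficients of $O(\sqrt N)$ bits.

\section{Problems with Two Coupling Constraints}
\label{s_two}

In this section $m=2$ and $X_i=\rset_+$. We show that suitable weights in the
barriers $-w_i\ln x$ remove the dependence on $N$. We use a packing of
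Macbeath regions, as in \cite{ELR}, and we construct the weights by a
geometric series, as in the iteration of Rubio de Francia \cite{RdF}.

Fix $\Lambda\ge1$ and let
\[ \Omega=\{\ld:2^{-\Lambda}\le s_i(\ld)\le2^\Lambda\ \ \forall i\}. \]
This set is compact because $B$ has rank two. Whenever $s(\ld)>0$, define the
norm $\|h\|_\ld=\max_i|\langle B_i,h\rangle|/s_i(\ld)$, and let $U_\ld$ be
its unit ball. Choose a maximal set $E\subseteq\Omega$ such that the regions
$e+U_e/8$, $e\in E$, are pairwise disjoint. It is finite by compactness. For
every $\ld\in\Omega$, the region $\ld+U_\ld/8$ meets one of these regions.
Hence there is $e\in E$ with
\begin{align}
\label{net}
7/9\le s_i(\ld)/s_i(e)\le9/7\qquad\forall i.
\end{align}
The quantity
\[ \gamma_j(e)=\max_{h\in U_e}\langle B_j,h\rangle/s_j(e)\in[0,1] \]
measures the influence of block $j$ at $e$. In the plane, the total influence
of each block is small.

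\begin{lemma}
\label{l_infl}
For every $j$ we have $\sum_{e\in E}\gamma_j(e)\le544\Lambda^2$.
\end{lemma}
\proof On the union of the regions $e+U_e/8$, each function $\ln s_i$ takes
values in an interval of length $2\Lambda\ln2+\ln(9/7)\le2\Lambda$.

We first show that a line meets at most $34\Lambda$ of the smaller regions
$e+U_e/16$. The part of the line on which $s>0$ is an open interval. For each
of its finite endpoints, fix an index $i$ with $s_i=0$ there. Let $y$ be a
point of the line in $e+U_e/16$, and let $h$ be parallel to the line with
$\|h\|_e=1$. The segment $[y-h/16,y+h/16]$ lies in $e+U_e/8$, so the segments
for different $e$ are disjoint. Moreover $\|h\|_y\ge16/17$. The maximum in
the definition of $\|h\|_y$ is attained by an index whose zero on the line is
nearest to $y$, hence by one of the fixed indices. For that index, $\ln s_i$
changes along the segment by at least $\ln(18/16)\ge2/17$. Since $\ln s_i$ is
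monotone on the feasible part of the line, each of the at most two fixed
indices serves at most $17\Lambda$ segments. This proves the claim.

If $B_j=0$, the lemma is trivial. Otherwise the level sets of $\ln s_j$ are
lines. The values of $\ln s_j$ on $e+U_e/16$ fill an interval of length at
least $\gamma_j(e)/8$. Integrating the claim over the levels gives
$\sum_e\gamma_j(e)/8\le2\Lambda\cdot34\Lambda$. \qed

\begin{theorem}
\label{th_two}
Let $m=2$, $X_i=\rset_+$ and $\Lambda\ge1$. There are weights $w_i\ge1$ with
$\sum_iw_i\le2N$, depending only on $c$, $B$ and $\Lambda$, for which the
barriers $-w_i\ln x$ have the following property. For every strictly feasible
$b$ and every interval $[t^f,t^0]$ on which $\ld(t)\in\Omega$, there is a
$2$-path from $t^0$ to $t^f$ with at most
$\lceil24000\Lambda^2\log_2(t^0/t^f)\rceil$ segments.
\end{theorem}
\proof For each $e\in E$, choose a pair of indices $I(e)$ that maximizes the
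absolute determinant of two of the vectors $B_i/s_i(e)$. By Cramer's rule,
every other such vector is a combination of these two with coefficients in
$[-1,1]$. Hence
\begin{align}
\label{basis}
\|h\|_e\le2\max_{i\in I(e)}|\langle B_i,h\rangle|/s_i(e)\qquad\forall h.
\end{align}
Define the nonnegative matrix $K$ by
$K_{ij}=\sum_{e:\,i\in I(e)}\gamma_j(e)$. By Lemma \ref{l_infl}, its column
sums are at most $R:=1088\Lambda^2$. Put
\[ w=\sum_{\nu\ge0}\big(K/(2R)\big)^\nu\mathbf 1. \]
Then $w\ge\mathbf 1$, $\sum_iw_i\le2N$ and $Kw\le2Rw$. In particular,
\begin{align}
\label{dom}
\sum_jw_j\gamma_j(e)\le2Rw_i\qquad\forall e\in E,\ i\in I(e).
\end{align}

On the central path, $x_j(t)=w_jt/s_j$ and $\sum_jw_jB_j/s_j=b/t$. Let
$h=t\ld'(t)$ and $\rho_j=\langle B_j,h\rangle/s_j$. Differentiating the
second identity and taking the inner product with $h$ gives
\[ \sum_jw_j\rho_j^2=\sum_jw_j\rho_j. \]
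Let $e$ satisfy \eqref{net} for $\ld=\ld(t)$. Then
$|\rho_j|\le\frac97\gamma_j(e)\|h\|_e$ for all $j$. By \eqref{basis}, some
$i\in I(e)$ has $|\rho_i|\ge\frac7{18}\|h\|_e$. Using \eqref{dom}, we obtain
\[ w_i\big(\tfrac7{18}\big)^2\|h\|_e^2\le\sum_jw_j\rho_j\le
\tfrac{18}7Rw_i\|h\|_e. \]
Thus $\|h\|_e\le(18/7)^3R$, and $|\rho_j|\le22R$ for all $j$. Since
$tx_j'/x_j=1-\rho_j$, Lemma \ref{l_upper}(ii) applies with
$V=24000\Lambda^2$. \qed

\begin{remark}
Theorem \ref{th_two} has no analogue for $m=3$. Take $X_i=\rset_+$,
$\kappa=2$ and $L=\lceil\log_2n\rceil$ in Theorem \ref{th_sched}. After
rescaling $t$, any weights with $w_i\ge1$ and $\sum_iw_i\le2N$ are schedules
with $t_i(t)\ge t/2$. On the central path over $[t^f,t^0]$ we then have
$s_i\ge t^f/(2\theta)\ge1/(4N)$. Moreover, the point $\bar x$ of Lemma
\ref{l_feas} satisfies
\[ \langle\bar x,s\rangle=\langle c,\bar x-x(t)\rangle+Nt\le2^{14}\theta H,
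\]
so that $s_i\le2^{14}H^2N^4$. Hence the path lies in $\Omega$ for some
$\Lambda=O(\log N)$. In this regime $\Omega(\sqrt N\log N)$ segments are
needed for $m=3$, whereas $O(\log^3N)$ segments suffice for $m=2$.
\end{remark}

Note that Theorem \ref{th_two} asserts the existence of the weights and of a
short path in $\Nb(2)$. We make no claim about the cost of computing them.

\section{Conclusions}

We have determined, up to a constant factor and for the stated range of
accuracies, how many steps are needed to follow the central path closely when
the barriers are separable and independent of the right-hand side. With three
coupling constraints the answer is of order $\sqrt N$ per bit. No choice of
self-concordant barriers improves on the logarithmic one, and neither does any
monotone schedule of logarithmic weights. A better rate in the method of
\cite{NS} therefore requires a change outside these classes, for example
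barriers that couple the blocks, weights that react to the right-hand side or
to the prices, or iterates far from the central path. For nonnegative
variables and two coupling constraints, fixed weights already give a bound
that depends only on the range of the reduced costs. We leave open the case of
bounded intervals with one or two coupling constraints.

\end{document}
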